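\documentclass[12pt]{article}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=4cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{A short derivation of the variance of the Abelian distribution by interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das found the variance of the Abelian distribution with parameters $N$ and $p=\alpha/N$, $0<\alpha<1$, and showed that for fixed $\alpha$ it tends to $\alpha/(1-\alpha)^3$ as $N\to\infty$. This paper gives a short self-contained proof of both results. The exact formula is read off from Lagrange interpolation, and the limit from a telescoping sum.
\end{abstract}

\section{Introduction}
The Abelian distribution describes the sizes of avalanches in a model of neural activity. Beggs and Plenz \cite{BP} found that activity in cultured cortical tissue comes in bursts, whose sizes approximately obey a power law with exponent $-\frac32$. In the fully connected network of Eurich, Herrmann and Ernst \cite{EHE} the law of the size of a burst can be written down explicitly (Definition \ref{def}). It depends on the number $N$ of neurons and on a coupling $p=\alpha/N$, with $0<\alpha<1$.

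The normalizing constant and the mean were determined by Levina \cite{L}; see also Levina and Herrmann \cite{LH}. Das \cite{D} obtained an exact formula for the variance, and its limit as $N\to\infty$. His proof of the formula passes through a second law, the Avalanche distribution of Denker and Rodrigues \cite{DR}. Its mean had been stated by Wenbo Li, and is computed in \cite{D} from a representation by uniform random variables. The proof of the limit expands the formula in non-central Stirling numbers, uses three auxiliary lemmas, and splits a double sum at $\sqrt{2N}$. The later account by Das, Denker, Levina and Tabacu \cite[Section 5]{DDLT} quotes the mean of the Avalanche distribution from the theory of quasi-binomial distributions, and keeps the Stirling number estimates. They also point out \cite[Remark 4.4]{DDLT} that the limit can be obtained by combining results on the quasi-binomial distribution of type II \cite{CM,CF} with asymptotics of incomplete gamma integrals.

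The proof given here needs no second distribution, no Stirling numbers and no special functions, and it does not assume the normalization or the mean. Its starting point is due to Levina and Herrmann \cite{LH}. They prove the normalization and the formula for the mean by expanding in powers of $p$, and identifying each coefficient, a polynomial in $N$, from its values at the first few positive integers. Related rearrangements of Abel sums appear in \cite{K,C}. We add two observations. First, for every moment the coefficient of $p^{m-1}$, apart from the normalizing constant, is the polynomial interpolating a monomial at $1,\dots,m$. For the second moment the monomial is $x^m$, so the polynomial is just $x^m-(x-1)\cdots(x-m)$. Second, this difference telescopes, and the limit can then be taken term by term.

Section 2 computes the variance for given $N$ and $p$. Section 3 contains the one estimate that is needed, and Section 4 uses it to find the limit. Section 5 records some by-products, among them an error bound which is checked in the Appendix. The two theorems do not depend on Section 5 or on the Appendix.

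\section{The variance of the Abelian distribution}
We write $(x)_n=x(x-1)\cdots(x-n+1)$, with $(x)_0=1$, and regard $\binom{x}{n}=(x)_n/n!$ as a polynomial in $x$.

\begin{defn}[Abelian distribution]\label{def}
Let $N\ge1$ be an integer, let $0<p<\frac1N$, and put $\alpha=Np$. A random variable $Z_{N,p}$ has the Abelian distribution if $P(Z_{N,p}=b)=C_{N,p}\,w_b$ for $b=1,\dots,N$, where
\[
w_b=\binom{N-1}{b-1}p^{b-1}(1-bp)^{N-b-1}b^{b-2},\qquad C_{N,p}=\frac{1-Np}{1-(N-1)p}.
\]
\end{defn}

That these probabilities add up to $1$ will come out of the same calculation as the mean and the variance.

\begin{lem}\label{interp}
For integers $k\ge0$ and $m\ge1$, let $Q_{m,k}$ be the unique polynomial of degree less than $m$ which agrees with $x^{m+k-2}$ at $x=1,\dots,m$. Then
\[
\sum_{b=1}^N b^k w_b=\sum_{m=1}^\infty p^{m-1}Q_{m,k}(N).
\]
\end{lem}

\begin{proof}
For $1\le b\le N$, the binomial expansion of $(1-bp)^{N-b-1}$ gives
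\[
b^kw_b=\sum_{m=b}^\infty p^{m-1}\,b^{m+k-2}\binom{N-1}{b-1}(-1)^{m-b}\binom{N-b-1}{m-b}.
\]
This is a finite sum if $b<N$, and a geometric series of ratio $Np<1$ if $b=N$. Add these $N$ series. Since $\binom{N-1}{b-1}=0$ for $b>N$, the coefficient of $p^{m-1}$ is the value at $x=N$ of
\[
\sum_{b=1}^m b^{m+k-2}\binom{x-1}{b-1}(-1)^{m-b}\binom{x-b-1}{m-b}
=\sum_{b=1}^m b^{m+k-2}\prod_{j=1}^{b-1}\frac{x-j}{b-j}\prod_{j=b+1}^{m}\frac{x-j}{b-j}.
\]
The right side is Lagrange's interpolation formula for $Q_{m,k}(x)$.
\end{proof}

\begin{thm}[Das \cite{D}]\label{exact}
For every integer $N\ge1$ and every $p=\alpha/N$ with $0<\alpha<1$,
\begin{equation}\label{second}
E(Z_{N,p}^2)=\frac{C_{N,p}}{p}\left[\frac1{1-Np}-1-\sum_{m=1}^{N-1}\frac{(N-1)!}{(N-1-m)!}\,p^m\right],
\end{equation}
and the variance is
\begin{equation}\label{var}
V(Z_{N,p})=\frac{C_{N,p}}{p}\left[\frac1{1-Np}-1-\sum_{m=1}^{N-1}\frac{(N-1)!}{(N-1-m)!}\,p^m\right]-\left(\frac{N}{N-(N-1)\alpha}\right)^2.
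\end{equation}
\end{thm}

\begin{proof}
We have $Q_{1,0}=1$ and
\[
Q_{m,0}(x)=x^{m-2}\quad(m\ge2),\qquad Q_{m,1}(x)=x^{m-1},\qquad Q_{m,2}(x)=x^m-(x-1)_m,
\]
because each right side has degree less than $m$ and takes the prescribed values at $1,\dots,m$. Lemma \ref{interp} with $k=0$ gives $\sum_b w_b=1+\frac{p}{1-Np}=1/C_{N,p}$, which is the normalization. With $k=1$ and $k=2$ it gives
\begin{align}
E(Z_{N,p})&=\frac{C_{N,p}}{1-Np}=\frac{N}{N-(N-1)\alpha},\label{mean}\\
E(Z_{N,p}^2)&=C_{N,p}\sum_{m=1}^\infty p^{m-1}\bigl(N^m-(N-1)_m\bigr).\label{series}
\end{align}
Since $\sum_{m\ge1}(Np)^m=\frac1{1-Np}-1$ and $(N-1)_m=0$ for $m\ge N$, equation \eqref{series} is \eqref{second}. Subtracting the square of \eqref{mean} gives \eqref{var}.
\end{proof}

\section{Falling factorials}
The $m$-th term of the series in \eqref{series} is $\alpha^{m-1}a_{m,N}$, where
\[
a_{m,N}=\frac{N^m-(N-1)_m}{N^{m-1}}.
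\]

\begin{lem}\label{bound}
For all positive integers $m$ and $N$ we have $0\le a_{m,N}\le\binom{m+1}2$. For fixed $m$, $a_{m,N}\to\binom{m+1}{2}$ as $N\to\infty$.
\end{lem}

\begin{proof}
For $j\ge0$ put $q_j=(N-1)_j/N^j$. Then $q_0=1$ and $q_j=(1-\frac jN)q_{j-1}$, so
\begin{equation}\label{tele}
a_{m,N}=N\sum_{j=1}^m(q_{j-1}-q_j)=\sum_{j=1}^m j\,q_{j-1}.
\end{equation}
Each $q_j$ lies in $[0,1]$ (it is $0$ for $j\ge N$), and $q_j\to1$ as $N\to\infty$ with $j$ fixed.
\end{proof}

\section{Asymptotic behavior of the variance}

\begin{thm}[Das \cite{D}]\label{limit}
For every fixed $\alpha\in(0,1)$,
\[
\lim_{N\to\infty}V(Z_{N,\alpha/N})=\frac{\alpha}{(1-\alpha)^3}.
\]
\end{thm}

\begin{proof}
We have $C_{N,\alpha/N}=\frac{1-\alpha}{1-\alpha+\alpha/N}\to1$. By \eqref{series}, Lemma \ref{bound} and dominated convergence,
\[
E(Z_{N,\alpha/N}^2)=C_{N,\alpha/N}\sum_{m=1}^\infty a_{m,N}\,\alpha^{m-1}\;\longrightarrow\;\sum_{m=1}^\infty\binom{m+1}2\alpha^{m-1}=\frac1{(1-\alpha)^3},
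\]
the limiting series being itself the dominating one. By \eqref{mean} the mean tends to $(1-\alpha)^{-1}$. Hence the variance tends to $(1-\alpha)^{-3}-(1-\alpha)^{-2}=\alpha(1-\alpha)^{-3}$.
\end{proof}

\section{Remarks}
The values of $\alpha$ of most interest for neural avalanches are close to $1$, and one would like to know how large $N$ must then be for the limit to be a good approximation. The Stirling number argument is preferred in \cite{DDLT} because it exhibits rates of decay. The present argument also gives a rate: for all $N\ge1$ and $0<\alpha<1$,
\begin{equation}\label{rate}
0\le\frac{\alpha}{(1-\alpha)^3}-V(Z_{N,\alpha/N})\le\frac{3\alpha}{N(1-\alpha)^5}.
\end{equation}
Thus the relative error is small as soon as $N(1-\alpha)^2$ is large.

Lemma \ref{interp} applies to higher moments as well. For $k\ge1$, the polynomial $Q_{m,k}$ is the remainder of $x^{m+k-2}$ on division by $(x-1)_m$. For example, $Q_{m,3}(x)=x^{m+1}-\bigl(x+\binom{m+1}2\bigr)(x-1)_m$.

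\begin{appendices}
\section{Methods}
\begin{proof}[Proof of \eqref{rate}]
Put $p=\alpha/N$, $\mu=E(Z_{N,p})=\frac1{1-(N-1)p}$ and $\nu=\frac1{1-\alpha}$. Then $1\le\mu\le\nu$, and the limit in Theorem \ref{limit} is $\nu^3-\nu^2$. Insert \eqref{tele} in \eqref{series} and sum over $m$ first, as we may since all terms are nonnegative. Since $C_{N,p}/(1-\alpha)=\mu$, we get
\[
E(Z_{N,p}^2)=\mu S,\qquad\text{where}\quad S=\sum_{i=0}^\infty(i+1)q_i\alpha^i=\sum_{i=0}^{N-1}(i+1)(N-1)_i\,p^i.
\]
From $(N-1)_i\le(N-1)^i$ we obtain $S\le\mu^2$. So $V(Z_{N,p})\le\mu^2(\mu-1)\le\nu^2(\nu-1)$, which is the first inequality.

For the second, note that $\nu-\mu=p\mu\nu\le p\nu^2$. Lemma \ref{bound} gives $1-q_i\le\frac1N\binom{i+1}2$, and therefore
\[
0\le\nu^2-S=\sum_{i=1}^\infty(i+1)(1-q_i)\alpha^i\le\frac1N\,\frac{d}{d\alpha}\frac{\alpha^2}{(1-\alpha)^3}=p(2+\alpha)\nu^4.
\]
It follows that
\[
\nu^3-\nu^2-V(Z_{N,p})\le\nu^3-\mu S=\nu^2(\nu-\mu)+\mu(\nu^2-S)\le p\nu^4+p(2+\alpha)\nu^5=3p\nu^5.\qedhere
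\]
\end{proof}
\end{appendices}

\end{document}
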